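\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\mathbb{E}_N}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{On the Consistency of KL-Divergence-based Robust Satisficing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kullback--Leibler robust satisficing (KL-RS) fixes a target of $1+\eps$ times the smallest empirical risk and selects the least fragile model that meets it. We ask whether this model approaches the truth as the sample size $N$ grows. For least squares, we find the exact rate and the limit law for noise ranging from bounded to power-law. The answer is not monotone in the tail. Under Gaussian noise, the root-$N$ rate survives exactly when $\eps<2\log2-1$. Beyond that point the error is of order $(\sqrt{\log N}/N)^\beta$, where $\beta=e^{-(1+\eps)(1-\beta)}$, and no estimator of the population solution does uniformly better. Under exponential tails, such as Laplace or logistic noise, KL-RS is inconsistent for every $\eps>0$. Under still heavier tails it is consistent again, and it becomes faster as the tail becomes heavier. This recovery comes from a deterministic inequality, valid for every smooth nonnegative loss, which forces a KL-RS solution to be nearly stationary for the ordinary empirical risk once its largest loss far exceeds $\log^2N$.
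\end{abstract}

\section{Introduction}

Robust satisficing \cite{long} replaces the radius of an ambiguity set by a target for the loss. Yan, Zhou and Guo \cite{yan} developed its Kullback--Leibler version, KL-RS, for general machine learning problems. They show that KL-RS minimizes a fragility $\lambda$ subject to the $1/\lambda$-tilted loss staying below a target $\tau$. They recommend the calibration $\tau=(1+\eps)E_0$, where $E_0$ is the smallest empirical risk, and illustrate the model on point estimation with the squared loss.

The guarantees in \cite{yan} assume a finite support or a bounded loss, which excludes least squares with Gaussian noise. They also leave a basic question open: \emph{if the model is correct and the data keep coming, does KL-RS find the true parameter, and how fast?} Results for a fixed tilt do not settle this, because KL-RS chooses its tilt from the data. For noise heavier than Gaussian, the population problem is not even feasible, although the empirical problem is feasible at every sample size.

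Table~\ref{tab:rates} gives the answer for least squares. Heavier tails first slow KL-RS down, then destroy its consistency, and then speed it up again. Ordinary least squares has error $N^{-1/2}$ in every row.

\begin{table}[h]
\centering
\caption{Exact order of the KL-RS error with target $(1+\eps)E_0$. Here $\beta\in(0,1)$ solves $\beta=e^{-(1+\eps)(1-\beta)}$.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Noise tail & Condition & Error & Theorem\\
\midrule
Lighter than Gaussian & noise$^2$ can exceed the target & $N^{-1/2}$ & \ref{thm:gauss}\\
Gaussian & $\eps<2\log2-1$ & $N^{-1/2}$ & \ref{thm:gauss}\\
Gaussian & $\eps=2\log2-1$ & $N^{-1/2}(\log N)^{3/4}$ & \ref{thm:gauss}\\
Gaussian & $\eps>2\log2-1$ & $N^{-\beta}(\log N)^{\beta/2}$ & \ref{thm:gauss}\\
$\exp(-t^\gamma)$ & $1<\gamma<2$ & $(\log N)^{-(1-1/\gamma)}$ & \ref{thm:weibull}\\
$\exp(-t)$ & every $\eps>0$ & $1$ (inconsistent) & \ref{thm:weibull}\\
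$\exp(-t^\gamma)$ & $0<\gamma<1$ & $(\log N)^{-(1/\gamma-1)}$ & \ref{thm:weibull}\\
$t^{-\alpha}$ & $\alpha>2$ & $N^{-1/\alpha}\log N$ & \ref{thm:power}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution}

(\textit{i}). We derive a nondegenerate limit law, with explicit constants, for every row of Table~\ref{tab:rates}. Among regular tails between Gaussian and power-law, we characterize consistency exactly. For Laplace noise, the limiting error of a point estimate has an elementary distribution function.

(\textit{ii}). We prove a finite-sample inequality for arbitrary smooth nonnegative losses, convex or not. It shows that one very large loss makes KL-RS behave like empirical risk minimization. The least-squares results show that its threshold $\log^2N$ cannot be lowered.

(\textit{iii}). We show that the Gaussian slowdown is unavoidable for any estimator of the population KL-RS solution, including its logarithmic factor. We also give a choice of target that restores the root-$N$ rate under finite variance.

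\subsection{Related Work}

Finite-sample theory for robust satisficing was developed in \cite{lxz} for the Wasserstein distance and Lipschitz losses, and extended to distribution shifts in \cite{lmxz}. KL fragility over finitely many labels is studied in \cite{cat}. Tilted empirical risk minimization \cite{term} uses a prescribed tilt, and the analysis of unbounded losses in \cite{aminian} concerns negative tilts. Robust optimization over a KL ball needs a finite exponential moment \cite{huhong}. For Cressie--Read divergences, Duchi and Namkoong \cite{dn} established slower polynomial rates and minimax lower bounds. To our knowledge, none of these works gives the limit law of a KL-RS solution outside the root-$N$ regime, or its behavior when the population problem is infeasible.

For a fixed model, the fragility is the Aumann--Serrano index \cite{as}, the reciprocal of the adjustment coefficient of ruin theory. Its empirical version is asymptotically normal under a second exponential moment condition \cite{grandell}. Theorem~\ref{thm:gauss}(a) is a routine counterpart, included to complete the table.

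The closest probabilistic results concern sums of random exponentials, which pass through normal, stable and extreme-dominated regimes as a prescribed temperature varies \cite{bkl,bbm}. We borrow that picture, along with the series representation of stable laws \cite{lwz} and the treatment of convex estimators with Poisson limits \cite{dkl}. The sample midrange is classically inconsistent for Laplace noise \cite{gumbel}, and it diverges under power tails. KL-RS differs because its constraint selects the temperature. This limits the total weight of the extreme observations and produces the last two rows of the table.

\section{Preliminaries}

\textbf{Notation.} We write $\EN$ for the average over the $N$ observations, $\|\cdot\|$ for the Euclidean norm, and $\Rightarrow$ for convergence in law. The arrival times of a unit-rate Poisson process are $\Gamma_1<\Gamma_2<\cdots$.

\textbf{The KL-RS model.} For a loss $l(\theta,z)$, let $E(\theta)=\EN l(\theta,z)$ and $E_0=\inf_\theta E(\theta)$. By \cite[Theorem 3.1]{yan}, the KL-RS model with target $\tau$ is
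\begin{equation}\label{eq:klrs}
\inf_{\theta\in\R^d,\ \lambda>0}\ \lambda
\qquad\text{s.t.}\qquad
\lambda\log\EN\exp\big(l(\theta,z)/\lambda\big)\le\tau .
\end{equation}

\textbf{Least squares.} Let $z=(x,y)$ and $l(\theta,z)=(y-x^\top\theta)^2$. We denote by $\hat\theta$ the ordinary least-squares estimator, and by $(\theta_N,\lambda_N)$ the solution of \eqref{eq:klrs} with target $\tau_N=(1+\eps)E_0$. In all the results below, this solution exists and is unique with probability tending to one.

\begin{assumption}\label{ass}
The data are i.i.d.\ with $y=x^\top\theta^\circ+\xi$. The dimension is fixed, $\|x\|\le B$, and $\E xx^\top=I$. The noise $\xi$ is symmetric, independent of $x$, and has variance $\sigma^2\in(0,\infty)$.
\end{assumption}

The condition $\E xx^\top=I$ is a normalization. It makes $\|\theta-\theta^\circ\|^2$ the excess out-of-sample risk. Point estimation is the case $x=1$. By symmetry and convexity, $\theta^\circ$ minimizes the population risk and every finite population tilted loss, so there is only one parameter that KL-RS could be estimating.

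Under Assumption~\ref{ass}, we put
\[
\tau=(1+\eps)\sigma^2,\qquad \Delta=\eps\sigma^2,\qquad \eta=\operatorname{sign}(\xi)\,x,
\]
with a random sign when $\xi=0$. The vector $\eta$ is symmetric and independent of $|\xi|$. In limit laws, $\eta_1,\eta_2,\dots$ are i.i.d.\ copies of $\eta$, independent of $(\Gamma_k)$.

\section{Convergence of the KL-RS Model}

All proofs appear in Appendix~\ref{app:proofs}.

\subsection{A Guarantee for General Losses}

Every nonnegative function on $\R^d$ with an $H$-Lipschitz gradient satisfies $\|\nabla l\|^2\le2Hl$. This inequality is all that our first result needs.

\begin{theorem}\label{thm:collapse}
Suppose that each $l(\cdot,z_i)$ is nonnegative and differentiable, with $\|\nabla l\|^2\le2Hl$. Let $(\theta,\lambda)$ solve \eqref{eq:klrs} for any target $\tau$, with $\lambda>0$ and $N\ge2$. Then
\[
\|\nabla E(\theta)\|^2\le\frac{4H(\tau-E_0)}{\lambda}\Big(2\tau+(1+\log N)(\tau-E_0)\Big),
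\qquad
\lambda\ge\frac{\max_i l(\theta,z_i)-\tau}{\log N}.
\]
\end{theorem}

For a bounded target, the gradient of the ordinary empirical risk therefore vanishes once the largest loss is much greater than $\log^2N$. For least squares, the following consequence needs neither a linear model nor symmetry.

\begin{corollary}\label{cor:collapse}
Let the pairs $(x,y)$ be i.i.d., with $x$ bounded, $\E xx^\top$ invertible and $\E y^2<\infty$. Suppose that $e^{st}\,\P(|y|>t)\to\infty$ as $t\to\infty$, for every $s>0$. Then, for every fixed $\eps>0$,
\[
\|\theta_N-\hat\theta\|=O_p\Big(\frac{\log N}{\max_i|y_i|}\Big)=o_p(1).
\]
\end{corollary}

On such data, the robust model and the ordinary one coincide in the limit, however generous the target.

\subsection{Gaussian and Lighter Tails}

Let $\lambda^*$ denote the population fragility, which solves $\lambda\log\E e^{\xi^2/\lambda}=\tau$. For Gaussian noise,
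\begin{equation}\label{eq:beta}
\lambda^*=\frac{2\sigma^2}{1-\beta},\qquad\text{where }\beta\in(0,1)\text{ solves }\beta=e^{-(1+\eps)(1-\beta)}.
\end{equation}
The root $\beta$ decreases in $\eps$ and equals $1/2$ at $\eps=2\log2-1\approx0.386$.

\begin{theorem}\label{thm:gauss}
Let Assumption~\ref{ass} hold. In each of the following cases, $\lambda_N\to\lambda^*$ in probability.

(a) If $\lambda^*$ exists and $\E e^{s\xi^2}<\infty$ for some $s>2/\lambda^*$, then
\[
\sqrt N(\theta_N-\theta^\circ)\Rightarrow\mathcal N(0,vI),\qquad
v=\frac{\E\big[\xi^2e^{2\xi^2/\lambda^*}\big]}{\big(\E\big[(1+2\xi^2/\lambda^*)e^{\xi^2/\lambda^*}\big]\big)^2}.
\]
This covers all noise with $\P(\xi^2>\tau)>0$ and $\E e^{s\xi^2}<\infty$ for every $s$. It also covers Gaussian noise with $\beta>1/2$, for which $v=\sigma^2\beta^3/(2\beta-1)^{3/2}$.

(b) If $\xi$ is Gaussian and $\beta=1/2$, then
\[
\sqrt N(\log N)^{-3/4}(\theta_N-\theta^\circ)\Rightarrow\mathcal N\Big(0,\frac{\sigma^2}{6\sqrt\pi}I\Big).
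\]

(c) If $\xi$ is Gaussian and $\beta<1/2$, then
\[
\Big(\frac N{\sqrt{2\log N}}\Big)^{\beta}(\theta_N-\theta^\circ)\Rightarrow
\sigma\beta^{3/2}\Big(\frac2\pi\Big)^{(1-\beta)/2}\sum_{k\ge1}\Gamma_k^{-(1-\beta)}\eta_k ,
\]
a symmetric stable law of index $1/(1-\beta)$.
\end{theorem}

The classification experiments of \cite{yan} report $\eps=0.1$ and $\eps=0.5$. For Gaussian least squares, these choices lie on opposite sides of the transition. The first inflates the variance by about $7\%$, whereas the second lowers the exponent to $\beta\approx0.417$.

\textbf{Lower bound.} Least squares avoids the slowdown by relying on the symmetry of the noise. Without that symmetry, the population KL-RS solution is a different parameter, and it is intrinsically hard to estimate. Write $\theta(P)$ for the solution of \eqref{eq:klrs} with target $\tau$ and with $\EN$ replaced by $\E_P$.

\begin{proposition}\label{prop:lower}
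Let $P_0$ be the law of $(x,y)$ in Theorem~\ref{thm:gauss}(c). There is $c>0$ such that, for all large $N$ and every estimator $\tilde\theta$,
\[
\sup_{P:\ dP/dP_0\le2}\ P^N\Big(\|\tilde\theta-\theta(P)\|\ge c\big(\sqrt{\log N}/N\big)^\beta\Big)\ge\frac18 .
\]
\end{proposition}

\subsection{Heavier Tails}

Beyond Gaussian tails, no population fragility exists. The following heuristic explains the rates. Let $m_N$ be the typical size of the largest noise variable, and put
\[
\kappa_N=\frac{\log N}{m_N}.
\]
To meet the target, KL-RS raises $\lambda_N$ to about $m_N^2/\log N$. The worst-case distribution then places mass about $\Delta/\lambda_N$ on the extreme observations. They pull on the estimate with a force of about $\Delta m_N/\lambda_N=\Delta\kappa_N$. Their pull is exhausted after a displacement of about $\lambda_N/m_N=1/\kappa_N$. The error should thus be of order $\min(\kappa_N,1/\kappa_N)$, which fails to vanish precisely when $m_N$ is of order $\log N$.

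\begin{theorem}\label{thm:weibull}
Let Assumption~\ref{ass} hold with $\P(|\xi|>t)=e^{-h(t)}$, where $h$ is continuously differentiable for large $t$ and $th'(t)/h(t)\to\gamma\in(0,2)$. Define $m_N$ by $h(m_N)=\log N$, and let
\[
Z(v)=\sum_{k\ge1}\Gamma_k^{-2/\gamma}\exp(-2\eta_k^\top v),\qquad v\in\R^d .
\]
Then $\lambda_N\log N/m_N^2\to1$ in probability, and the following hold along any subsequence.

(a) If $\kappa_N\to\infty$, then $\kappa_N(\theta_N-\theta^\circ)\Rightarrow\arg\min_vZ(v)$.

(b) If $\kappa_N\to\kappa\in(0,\infty)$, then
\[
\theta_N-\theta^\circ\Rightarrow\arg\max_{\|\delta\|^2<\Delta}\ \frac{\Delta-\|\delta\|^2}{Z(\kappa\delta)} .
\]

(c) If $\kappa_N\to0$, then
\[
\frac{\theta_N-\theta^\circ}{\kappa_N}\Rightarrow\Delta\,\frac{\sum_k\Gamma_k^{-2/\gamma}\eta_k}{\sum_k\Gamma_k^{-2/\gamma}} .
\]
Each limit is almost surely unique and nonzero. Consequently, $\theta_N$ is consistent if and only if $h(t)/t$ tends to $0$ or to $\infty$.
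\end{theorem}

The target has no first-order effect on the fragility in any of these cases, nor on the estimate in case (a). Case (b) includes Laplace and logistic noise. There the largest loss is of order $\log^2N$, so the threshold in Theorem~\ref{thm:collapse} is sharp. In case (c), the error is an average of the extreme covariates with Poisson--Dirichlet weights. Under power tails, a single observation takes all the weight.

\begin{theorem}\label{thm:power}
Let Assumption~\ref{ass} hold, with $\P(|\xi|>t)$ regularly varying of index $-\alpha$ for some $\alpha>2$. Choose $m_N$ so that $N\P(|\xi|>m_N)\to1$, and put $\nu=1-2/\alpha$. Then, jointly,
\[
\frac{\lambda_N\log N}{m_N^2}\Rightarrow\frac{\Gamma_1^{-2/\alpha}}{\nu},
\qquad
\frac{m_N}{\log N}(\theta_N-\theta^\circ)\Rightarrow\nu\Delta\,\Gamma_1^{1/\alpha}\eta_1 .
\]
\end{theorem}

Theorems~\ref{thm:weibull}(c) and~\ref{thm:power} show that the order in Corollary~\ref{cor:collapse} is exact.

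\section{Point Estimation and the Choice of Target}

\textbf{Laplace noise.} For point estimation, the inconsistent limit has a closed form.

\begin{proposition}\label{prop:laplace}
Let $x=1$ and let $\xi$ have density $e^{-|t|}/2$, so that $\Delta=2\eps$. Put $t_*=(\sqrt{1+4\Delta}-1)/2$. For $|t|<t_*$,
\[
\lim_{N\to\infty}\P(\theta_N-\theta^\circ\le t)=\frac2\pi\arctan\left(e^{2t}\sqrt{\frac{\Delta-t^2+t}{\Delta-t^2-t}}\right).
\]
\end{proposition}

With $\eps=0.5$, the median absolute error converges to about $0.28$.

\textbf{Comparison with a fixed tilt.} The recovery under heavy tails comes from the satisficing constraint. For point estimation, let $c$ be the sample midrange and $r$ half the sample range. The tilted loss is at most $r^2$ at $c$, and at least $(r+|\theta-c|)^2-\lambda\log N$ at $\theta$. Its minimizer for a fixed $\lambda$ is therefore within $\lambda\log N/(2r)$ of $c$. Under power tails, that minimizer diverges with the midrange, at order $m_N$. The KL-RS estimate converges, at order $\log N/m_N$.

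\textbf{A shrinking target.} If the aim is to estimate $\theta^\circ$, a slack that decreases with $N$ removes the dependence on the tail.

\begin{proposition}\label{prop:shrink}
Let Assumption~\ref{ass} hold with $\xi^2$ nonconstant, and use the target $(1+\eps_N)E_0$ with $0<\eps_N\to0$. Then
\[
\|\theta_N-\hat\theta\|=O_p\big(\eps_N+\eps_N^{3/2}\sqrt{\log N}\big).
\]
In particular, $\eps_N=O(N^{-1/2})$ gives the root-$N$ rate.
\end{proposition}

\section{Conclusion}

A fixed relative target has very different statistical costs under different noise laws. It preserves the root-$N$ rate under light tails, determines the convergence exponent under Gaussian tails, and prevents consistency under exponential tails. Under heavier tails, its effect on the estimate fades. Two natural next steps are to let the dimension grow, and to treat the hierarchical model of \cite{yan}, where two tails compete for one slack.

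\appendix

\section{Technical Results and Proofs}\label{app:proofs}

We write $L=\log N$ and $\phi(t)=e^t-1-t\ge0$. The abbreviation w.h.p.\ means with probability tending to one.

\subsection{Proof of Theorem~\ref{thm:collapse} and Corollary~\ref{cor:collapse}}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Put $W=\exp((l-\tau)/\lambda)$. A pair $(\theta,\lambda)$ is feasible if and only if $\EN W\le1$. By Jensen's inequality and the bound $W_i\le N$, every feasible pair satisfies
\begin{equation}\label{eq:feas}
E(\theta)\le\tau,\qquad \lambda L\ge\max_il(\theta,z_i)-\tau .
\end{equation}
At an optimal pair, no $\theta'$ satisfies the constraint strictly, since otherwise $\lambda$ could be decreased. Hence $\EN W=1$ and $\EN[W\nabla l]=0$. It follows that
\[
\nabla E(\theta)=\EN[(1-W)\nabla l],\qquad
\EN\phi(\log W)=\frac{\tau-E(\theta)}\lambda\le\frac{\tau-E_0}\lambda .
\]
We use two inequalities for $w>0$:
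\[
\frac{(w-1)^2}{\max(1,w)}\le2\phi(\log w),\qquad
w\log w-w+1\le\big(1+(\log w)_+\big)\phi(\log w).
\]
The first follows by comparing derivatives on each side of $w=1$. For the second, put $t=\log w$ and compare $\int_0^tse^s\,ds$ with $\int_0^t(e^s-1)\,ds$. We have $se^s\le(1+s)(e^s-1)$ for $s\ge0$, and $|s|e^s\le1-e^s$ for $s\le0$.

Since $\log W\le L$, the second inequality gives
\[
\EN[Wl]=\tau+\lambda\EN[W\log W-W+1]\le\tau+(1+L)(\tau-E_0).
\]
The first inequality and Cauchy--Schwarz now give
\[
\|\nabla E(\theta)\|^2\le2H\big(\EN[|W-1|\sqrt l\,]\big)^2
\le4H\,\EN\phi(\log W)\,\big(\EN l+\EN[Wl]\big).
\]
Substituting the bounds above completes the proof.
\end{proof}

For least squares, let $S=\EN xx^\top$ and $\|v\|_S^2=v^\top Sv$, so that $E(\theta)=E_0+\|\theta-\hat\theta\|_S^2$. Suppose that $S$ is invertible and $E_0>0$. The minimum over $\theta$ of the tilted loss is continuous and nonincreasing in $\lambda$, and tends to $E_0$ as $\lambda\to\infty$. Thus $\lambda_N$ is finite. Whenever $\lambda_N>0$, the infimum in \eqref{eq:klrs} is attained, and $\theta_N$ is unique by strict convexity.

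\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
The tail condition gives $N\P(|y|>CL)\to\infty$ for every $C$, so $\max_i|y_i|/L\to\infty$ in probability. The matrix $S$ has an invertible limit and $E_0$ has a positive limit. By \eqref{eq:feas}, feasible parameters are uniformly $O_p(1)$, and so $\lambda_NL\ge(1-o_p(1))\max_iy_i^2$. Apply Theorem~\ref{thm:collapse} with $H=2\sup\|x\|^2$ and $\nabla E(\theta_N)=2S(\theta_N-\hat\theta)$.
\end{proof}

\subsection{Identities for Least Squares}

From now on, Assumption~\ref{ass} holds. Put $\delta=\theta-\theta^\circ$, $\delta_N=\theta_N-\theta^\circ$ and $\hat\delta=\hat\theta-\theta^\circ$. The loss equals $u^2$, where $u=|\xi|-\eta^\top\delta$. We have $S\to I$, $\hat\delta=O_p(N^{-1/2})$ and $\Delta_N:=\eps E_0\to\Delta$ in probability.

With $W=\exp((u^2-\tau_N)/\lambda)$, define
\begin{equation}\label{eq:F}
F(\delta,\lambda):=\|\delta-\hat\delta\|_S^2+\lambda\EN\phi(\log W)=\Delta_N+\lambda(\EN W-1).
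\end{equation}
This function is convex in $\delta$, and feasibility means $F\le\Delta_N$. When $\lambda_N>0$, the function $F(\cdot,\lambda_N)$ attains its minimum $\Delta_N$ at $\delta_N$. The stationarity condition $\EN[Wu\eta]=0$ can be written as
\begin{equation}\label{eq:stat}
S(\delta_N-\hat\delta)=\EN[(W-1)u\eta].
\end{equation}
By \eqref{eq:F}, w.h.p.\ every feasible $\delta$ has $\|\delta\|\le C_0:=\sqrt\Delta+1$. We put $C=BC_0$, so that $|\eta^\top\delta|\le C$ on this ball.

\subsection{Proof of Theorem~\ref{thm:gauss}}

Let $Y=|\xi|e^{\xi^2/\lambda^*}$ and $D=\E[(1+2\xi^2/\lambda^*)e^{\xi^2/\lambda^*}]$.

\begin{lemma}\label{lem:linear}
Suppose that $\lambda^*$ exists and $\E e^{s\xi^2}<\infty$ for some $s>1/\lambda^*$. Let $b_N=o(N)$ satisfy $\sum_iY_i^2=O_p(b_N^2)$. Then $|\lambda_N-\lambda^*|\le L^{-2}$ w.h.p., and
\[
\delta_N=\frac1{ND}\sum_{i=1}^NY_i\eta_i+o_p(b_N/N).
\]
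\end{lemma}

\begin{proof}
Let $J(\delta,\lambda)=\EN e^{u^2/\lambda}$. Its Hessian in $\delta$ is
\begin{equation}\label{eq:hess}
\nabla^2J=\frac2\lambda\EN\Big[\Big(1+\frac{2u^2}\lambda\Big)e^{u^2/\lambda}\eta\eta^\top\Big]\succeq\frac2\lambda S .
\end{equation}
For $\|\delta\|\le1$ and $\lambda$ near $\lambda^*$, the summands of $J$, $\nabla J$ and $\nabla^2J$ have an envelope with a finite $q$th moment, for some $q\in(1,2]$.

\emph{The fragility.} Put $\lambda^\pm=\lambda^*\pm L^{-2}$. For independent centered variables, the von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum_iX_i|^q\le2\sum_i\E|X_i|^q$. Hence $J(0,\lambda^\pm)-\E e^{\xi^2/\lambda^\pm}$ and $\nabla J(0,\lambda^\pm)$ are both $O_p(N^{1/q-1})$. By the strong convexity in \eqref{eq:hess},
\[
\min_\delta\lambda^\pm\log J(\delta,\lambda^\pm)=r(\lambda^\pm)+O_p(N^{1/q-1}),
\qquad r(\lambda):=\lambda\log\E e^{\xi^2/\lambda}.
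\]
The quantity $-r'(\lambda^*)$ is the KL divergence of the tilted noise law from the original one. It is positive, because $r(\lambda^*)>\sigma^2$ forces $\xi^2$ to be nonconstant. Since $\tau_N=\tau+O_p(N^{-1/2})$, w.h.p.\ $\lambda^+$ is feasible and $\lambda^-$ is not.

\emph{The score.} Let $U(\lambda)=\sum_i|\xi_i|e^{\xi_i^2/\lambda}\eta_i$, so that $\nabla J(0,\lambda)=-2U(\lambda)/(\lambda N)$. Let $M=\max_i|\xi_i|$, and let $s_N=O(L^{-2})$ bound $|1/\lambda-1/\lambda^*|$ on $[\lambda^-,\lambda^+]$. Expand the exponential in a power series and condition on all the $|\xi_i|$. The $\eta_i$ remain independent and centered, with $\E\|\eta_i\|^2=d$, so
\begin{align*}
\E\Big[\sup_{\lambda\in[\lambda^-,\lambda^+]}\|U(\lambda)-U(\lambda^*)\|\ \Big|\ (|\xi_i|)_i\Big]
&\le\sum_{k\ge1}\frac{s_N^k}{k!}\Big(d\sum_iY_i^2\xi_i^{4k}\Big)^{1/2}\\
&\le\big(e^{s_NM^2}-1\big)\Big(d\sum_iY_i^2\Big)^{1/2}.
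\end{align*}
The exponential moment gives $M^2=O_p(L)$, so this bound is $o_p(b_N)$. Thus $U(\lambda_N)=U(\lambda^*)+o_p(b_N)$. The same conditioning gives $U(\lambda^*)=O_p(b_N)$.

\emph{Linearization.} Strong convexity now gives $\delta_N=O_p(b_N/N)=o_p(1)$. By the uniform law of large numbers, $\nabla^2J(\cdot,\lambda_N)\to(2D/\lambda^*)I$ in probability, uniformly on the segment from $0$ to $\delta_N$. Expanding the equation $\nabla J(\delta_N,\lambda_N)=0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
In case (a), $\E Y^2<\infty$. Apply Lemma~\ref{lem:linear} with $b_N=\sqrt N$, followed by the central limit theorem. If all exponential moments of $\xi^2$ are finite, then $r$ decreases continuously from $\operatorname{ess\,sup}\xi^2$ to $\sigma^2$. Hence $\lambda^*$ exists whenever $\P(\xi^2>\tau)>0$.

For Gaussian noise, rescale so that $\sigma=1$. Then $r(\lambda)=-(\lambda/2)\log(1-2/\lambda)$ for $\lambda>2$, which gives \eqref{eq:beta}. Moreover,
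\[
Y=|\xi|e^{(1-\beta)\xi^2/2},\qquad D=\beta^{-1/2}+(1-\beta)\beta^{-3/2}=\beta^{-3/2}.
\]
For $\beta>1/2$ we have $\E Y^2=(2\beta-1)^{-3/2}$, which gives the stated variance.

In case (b), w.h.p.\ every $|\xi_i|$ is at most $\sqrt{2L}$. Put
\[
b_N^2=N\,\E\big[Y^2\mathbf 1\{|\xi|\le\sqrt{2L}\}\big]
=\frac N{\sqrt{2\pi}}\int_{-\sqrt{2L}}^{\sqrt{2L}}t^2\,dt=\frac{4NL^{3/2}}{3\sqrt\pi}.
\]
Markov's inequality gives $\sum_iY_i^2=O_p(b_N^2)$. The truncated variables satisfy $Y^2\le2LN=o(b_N^2)$, so Lindeberg's theorem gives $\sum_iY_i\eta_i/b_N\Rightarrow\mathcal N(0,I)$. Since $D^{-2}=1/8$, the lemma yields (b).

In case (c), define $T$ by $\P(|\xi|>T)=1/N$. The estimate $\P(|\xi|>t)\sim\sqrt{2/\pi}\,e^{-t^2/2}/t$ shows that $Y$ has a regularly varying tail of index $-1/(1-\beta)\in(-2,-1)$. Its upper $1/N$-quantile is
\begin{equation}\label{eq:bN}
b_N=Te^{(1-\beta)T^2/2}\sim(2/\pi)^{(1-\beta)/2}N^{1-\beta}(2L)^{\beta/2}.
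\end{equation}
For each fixed $K$, the $K$ largest values of $Y_i/b_N$ converge jointly in law to $(\Gamma_k^{-(1-\beta)})_{k\le K}$. By Karamata's theorem \cite{bgt},
\[
\lim_{a\downarrow0}\ \limsup_{N\to\infty}\ Nb_N^{-2}\,\E\big[Y^2\mathbf 1\{Y\le ab_N\}\big]=0 .
\]
These two facts give $\sum_iY_i^2=O_p(b_N^2)$. The second also bounds the variance of the small terms in $\sum_iY_i\eta_i/b_N$. As in \cite{lwz}, this sum therefore converges in law to $\sum_k\Gamma_k^{-(1-\beta)}\eta_k$. The lemma yields (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Take $\sigma=1$, and take $T$ and $b_N$ as in \eqref{eq:bN}. Let $e_1$ be the first coordinate vector, and define
\[
\frac{dP_\pm}{dP_0}=1\pm B^{-1}(e_1^\top\eta)\,\mathbf 1\{|\xi|>T\}\in[0,2].
\]
Both laws preserve the distribution of $|\xi|$ and the identity $\E\eta\eta^\top=I$. The map $\eta\mapsto-\eta$ exchanges them. Their population solutions therefore have a common fragility $\lambda_+$ and the form $\theta^\circ\pm\delta_+$.

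The function $J_+(\delta,\lambda)=\E_{P_+}e^{u^2/\lambda}$ is $(2/\lambda)$-strongly convex in $\delta$, and
\[
J_+(0,\lambda)=\E e^{\xi^2/\lambda},\qquad
\nabla J_+(0,\lambda)=-\frac2{\lambda B}\,\E\big[|\xi|e^{\xi^2/\lambda}\mathbf 1\{|\xi|>T\}\big]e_1 .
\]
The first identity gives $\lambda_+\le\lambda^*$. Fix $\lambda_0\in(2,\lambda^*)$. The gradient above tends to zero uniformly on $[\lambda_0,\lambda^*]$. By strong convexity, $\lambda_0$ is infeasible for large $N$, and $\delta_+\to0$.

The Hessian of $J_+$ is bounded uniformly in $N$, $\|\delta\|\le1$ and $\lambda\in[\lambda_0,\lambda^*]$. Hence, for constants $c_1,c_2>0$,
\[
\|\delta_+\|\ge c_1\|\nabla J_+(0,\lambda_+)\|\ge c_2\,Te^{T^2/\lambda^*}/N=c_2b_N/N .
\]
The event that all $|\xi_i|\le T$ has probability $(1-1/N)^N\ge1/4$, and $P_+^N$ and $P_-^N$ agree on it. Any estimate is at distance at least $\|\delta_+\|$ from one of the two solutions. One of the two error probabilities is therefore at least $1/8$, and \eqref{eq:bN} finishes the proof.
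\end{proof}

\subsection{Proof of Theorem~\ref{thm:weibull}}

\begin{proof}
Write $m=m_N$ and $\Lambda=m^2/L$. The function $h$ is regularly varying of index $\gamma$, and $t^2/h(t)$ is eventually increasing. Thus $m=L^{1/\gamma+o(1)}$, $\Lambda\to\infty$ and $m/\Lambda=\kappa_N$.

Sort the noise magnitudes as $M_1\ge\dots\ge M_N$, and relabel the $\eta_k$ accordingly. The estimator depends only on the pairs $(M_k,\eta_k)$, and the claims concern only laws. We may therefore use one pair of sequences $(\Gamma_k)$, $(\eta_k)$ for all $N$, taking $M_k$ to be the upper $(\Gamma_k/\Gamma_{N+1})$-quantile of $|\xi|$. Whenever $M_k$ exceeds a fixed constant,
\begin{equation}\label{eq:renyi}
h(M_k)=L-\log\Gamma_k+\log(\Gamma_{N+1}/N).
\end{equation}
The last term tends to zero almost surely. In particular, $M_k/m\to1$ for each fixed $k$.

\emph{Step 1: moderate observations.} Let $t_N\to\infty$ and $\lambda_N'\to\infty$ be deterministic sequences such that $\limsup t_N^2/(\lambda_N'h(t_N))<1$. We claim that, uniformly over $\|\delta\|\le C_0$ and $\lambda\ge\lambda_N'$,
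\begin{equation}\label{eq:bulk}
\EN\Big[\big(\lambda\phi(\log W)+|W-1|\,|u|\big)\mathbf 1\{|\xi|\le t_N\}\Big]=O_p(1/\lambda).
\end{equation}
Indeed, $\phi(t)\le t^2e^{t_+}/2$ and $|e^t-1|\le|t|e^{t_+}$. On the event $\tau_N\le2\tau$, the left side times $\lambda$ is at most a constant multiple of
\[
\EN\big[(1+\xi^4)\exp\big((|\xi|+C)^2/\lambda_N'\big)\mathbf 1\{|\xi|\le t_N\}\big].
\]
By the monotonicity of $t^2/h(t)$, there are $t_1$ and $\rho<1$ such that $(t+C)^2/\lambda_N'\le\rho h(t)$ on $[t_1,t_N]$ for all large $N$. Also, $\E[(1+\xi^4)e^{\rho h(|\xi|)}]<\infty$, because $h(|\xi|)$ has a standard exponential tail and $h(t)\ge t^{\gamma/2}$ eventually. The displayed average has bounded expectation, which proves \eqref{eq:bulk}.

\emph{Step 2: the fragility.} By \eqref{eq:feas},
\[
\lambda_N\ge\big((M_1-C)^2-\tau_N\big)/L=(1+o_p(1))\Lambda .
\]
Conversely, fix $\omega>0$ and choose $\omega'>0$ with $(1+\omega')^{2-\gamma}<1+\omega$. Apply Step 1 with $t_N=(1+\omega')m$ and $\lambda_N'=(1+\omega)\Lambda$. W.h.p.\ all observations satisfy $|\xi|\le t_N$, so $F(\hat\delta,\lambda_N')=o_p(1)$. Hence $\lambda_N'$ is feasible w.h.p. This proves that $\lambda_N/\Lambda\to1$ in probability. From now on, $\lambda=\lambda_N$.

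\emph{Step 3: extreme observations.} Fix $\zeta\in(0,1)$ and $a$ such that $1<a<(2/\gamma)(1-\zeta)^2$. Put
\[
\mathcal T=\{k:M_k>(1-\zeta)m\},\qquad
A_k=e^{(M_k^2-m^2)/\lambda},\qquad
c_N=\frac\lambda Ne^{(m^2-\tau_N)/\lambda}.
\]
Step 1 applies to the observations outside $\mathcal T$, with $t_N=(1-\zeta)m$ and $\lambda_N'=(1-\omega)\Lambda$ for small $\omega$. They contribute $O_p(1/\Lambda)$ to both \eqref{eq:F} and \eqref{eq:stat}.

The derivative of $t^2$ with respect to $h(t)$ is $2t/h'(t)=(2/\gamma+o(1))\,t^2/h(t)$. Together with \eqref{eq:renyi}, this gives $A_k\to\Gamma_k^{-2/\gamma}$ in probability for each fixed $k$. On $[(1-\zeta)m,m]$, the same derivative is at least $a\lambda$ w.h.p. Hence, w.h.p.,
\[
A_k\le e^{-a(L-h(M_k))}\le2\Gamma_k^{-a}\qquad\text{for all }k\in\mathcal T\text{ with }\Gamma_k\ge2 .
\]
This bound is almost surely summable, since $\Gamma_k\sim k$ and $a>1$.

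For $k\in\mathcal T$, we have the exact expression
\[
\frac\lambda NW_k=c_NA_k\exp\Big(-2\,\frac{M_k}m\,\frac\Lambda\lambda\,\kappa_N\eta_k^\top\delta+\frac{(\eta_k^\top\delta)^2}\lambda\Big).
\]
Fix $K$, and restrict attention to $\|\delta\|\le C_0$ with $\kappa_N\|\delta\|\le K$. The last exponential is then bounded w.h.p., uniformly over $k\in\mathcal T$. Dominated convergence gives, uniformly on this set,
\[
\frac\lambda N\sum_{k\in\mathcal T}W_k=c_N\big(Z(\kappa_N\delta)+o_p(1)\big),\qquad
\frac\lambda{mN}\sum_{k\in\mathcal T}W_ku_k\eta_k=c_N\Big(-\frac12\nabla Z(\kappa_N\delta)+o_p(1)\Big).
\]
Furthermore, $\min_{k\in\mathcal T}W_k\to\infty$ in probability, uniformly in $\delta$. Replacing $W_k$ by $\phi(\log W_k)$ or by $W_k-1$ thus changes each term by a uniform factor $1+o_p(1)$. We obtain, uniformly on the same set,
\begin{align}
F(\delta,\lambda_N)&=\|\delta\|^2+c_N\big(Z(\kappa_N\delta)+o_p(1)\big)+o_p(1),\label{eq:Fexp}\\
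\EN[(W-1)u\eta]&=\kappa_Nc_N\Big(-\frac12\nabla Z(\kappa_N\delta)+o_p(1)\Big)+O_p(1/\Lambda).\label{eq:Gexp}
\end{align}
Since $F(0,\lambda_N)\ge\Delta_N$, equation \eqref{eq:Fexp} implies that $1/c_N=O_p(1)$.

\emph{Step 4: properties of $Z$.} The support of $\eta$ is symmetric and spans $\R^d$. Almost surely, then, the convex hull of finitely many $\eta_k$ contains $0$ in its interior. It follows that $Z$ is strictly convex and coercive. The function $\log Z$ is convex by H\"older's inequality.

Next, condition on all the $\eta_k$, choose $j$ with $\eta_j\ne0$, and condition on all arrival times except $\Gamma_j$. The remaining time has a conditional density. Hence $\nabla Z(0)=-2\sum_k\Gamma_k^{-2/\gamma}\eta_k$ is almost surely nonzero. Each of the three limits could vanish only if $\nabla Z(0)=0$.

\emph{Step 5: the three regimes.}

(a) If $\kappa_N\to\infty$, then \eqref{eq:Fexp} gives $F(v/\kappa_N,\lambda_N)/c_N\to Z(v)$ in probability, uniformly on compact sets. The function $Z$ is strictly larger on every sphere around its minimizer than at the minimizer. By convexity, w.h.p.\ the minimizer $\kappa_N\delta_N$ lies inside any such sphere of fixed radius.

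(b) If $\kappa_N\to\kappa\in(0,\infty)$, then \eqref{eq:Fexp} holds on the whole ball $\|\delta\|\le C_0$. The identity $F(\delta_N,\lambda_N)=\Delta_N$ gives $c_N=O_p(1)$. From any subsequence, extract a further one along which the error terms converge almost surely. Every limit point $(\bar\delta,\bar c)$ of $(\delta_N,c_N)$ then has $\bar c\in(0,\infty)$ and satisfies
\[
\|\bar\delta\|^2+\bar cZ(\kappa\bar\delta)=\Delta\le\|\delta\|^2+\bar cZ(\kappa\delta)
\qquad\text{for all }\|\delta\|\le C_0 .
\]
Thus $\bar\delta$ maximizes $(\Delta-\|\delta\|^2)/Z(\kappa\delta)$. The logarithm of this ratio is strictly concave on $\|\delta\|^2<\Delta$, so the maximizer is unique, and $\delta_N$ converges to it in probability.

(c) If $\kappa_N\to0$, then $\kappa_N\delta_N\to0$, and again $c_N=O_p(1)$. Both $1/\Lambda=\kappa_N/m$ and $N^{-1/2}$ are $o(\kappa_N)$. Equations \eqref{eq:stat} and \eqref{eq:Gexp} give
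\[
\delta_N/\kappa_N=-\tfrac12c_N\nabla Z(0)+o_p(1).
\]
In particular, $\delta_N\to0$. Evaluating \eqref{eq:Fexp} at $\delta_N$ now gives $c_N\to\Delta/Z(0)$, which proves (c).

Finally, $\kappa_N=h(m_N)/m_N$ and $m_{N+1}/m_N\to1$. Hence $\kappa_N$ has the same limit points as $h(t)/t$, and these form an interval in $[0,\infty]$. If this interval is $\{0\}$ or $\{\infty\}$, then (c) or (a) gives consistency. Otherwise, (b) applies along a subsequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}

\begin{proof}
Sort the observations as above, and write $m=m_N=N^{1/\alpha+o(1)}$ and $\lambda=\lambda_N$. The standard limit for extreme order statistics gives
\[
(M_1/m,\,M_2/m)\Rightarrow(\Gamma_1^{-1/\alpha},\Gamma_2^{-1/\alpha}),
\]
independently of the $\eta_k$. Corollary~\ref{cor:collapse} gives $\delta_N\to0$. By \eqref{eq:feas}, w.h.p.\ $\lambda\ge M_1^2/(2L)$. Evaluate all residuals at $\delta_N$, and call an observation \emph{small} if $u_k^2\le\lambda$ and \emph{large} otherwise.

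\emph{Small observations.} Put $g=(|\xi|+C)^2+2\tau$, which is integrable. W.h.p.\ every small observation has $|\log W|\le1$. Therefore
\[
\lambda\phi(\log W)\le g\min(1,g/\lambda),\qquad |W-1|\,|u|\le2g/\sqrt\lambda .
\]
Since $\lambda\to\infty$ in probability, the small observations contribute $o_p(1)$ to \eqref{eq:F} and $O_p(\lambda^{-1/2})$ to \eqref{eq:stat}.

\emph{Large observations.} W.h.p.\ every large observation has $M_k>m/L$. By Potter's bounds \cite{bgt}, there are $O_p(L^{\alpha+1})$ such observations. Equation \eqref{eq:F} gives
\begin{equation}\label{eq:large}
\frac\lambda N\sum_{k\text{ large}}\phi(\log W_k)\to\Delta\qquad\text{in probability}.
\end{equation}
In particular, some observation is large. Hence $\lambda\le(M_1+C)^2$, and so $\lambda=N^{2/\alpha+o_p(1)}$.

Since $M_1-M_2\to\infty$ in probability, w.h.p.\ the first term of \eqref{eq:large} is the greatest. There are only $N^{o_p(1)}$ terms, so $\log W_1=(\nu+o_p(1))L$. Equivalently,
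\begin{equation}\label{eq:lampower}
\lambda=(1+o_p(1))\frac{M_1^2}{\nu L}.
\end{equation}
Uniformly over $k\ge2$, it follows that $\log W_k\le((M_2/M_1)^2+o_p(1))\nu L$. The ratio $M_2/M_1$ has a limit that is almost surely below one. The total weight of the other large observations is therefore $o_p(W_1)$, and \eqref{eq:large} becomes $\lambda W_1/N\to\Delta$.

Substituting into \eqref{eq:stat} yields
\[
S(\delta_N-\hat\delta)=\frac{M_1}\lambda\big(\Delta\eta_1+o_p(1)\big)+O_p(\lambda^{-1/2}).
\]
By \eqref{eq:lampower}, $M_1/\lambda=(\nu+o_p(1))L/M_1$. Both $\lambda^{-1/2}$ and $\hat\delta$ are $o_p(L/M_1)$. Thus $(M_1/L)\delta_N=\nu\Delta\eta_1+o_p(1)$, which together with \eqref{eq:lampower} proves the theorem.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:laplace} and~\ref{prop:shrink}}

\begin{proof}[Proof of Proposition~\ref{prop:laplace}]
Here $h(t)=t$ and $\gamma=\kappa_N=1$, and the $\eta_k$ are fair signs. Splitting the Poisson process by sign gives $Z(\delta)=A_+e^{-2\delta}+A_-e^{2\delta}$, where $A_+$ and $A_-$ are i.i.d.\ positive $1/2$-stable variables. Each has the law of a constant times the inverse square of a standard normal variable. Hence $V=\sqrt{A_+/A_-}$ is the absolute value of a standard Cauchy variable.

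The first-order condition in Theorem~\ref{thm:weibull}(b) is $\delta/(\Delta-\delta^2)=\tanh(\log V-2\delta)$. It forces $|\delta|<t_*$, and can be rewritten as
\[
V=e^{2\delta}\sqrt{\frac{\Delta-\delta^2+\delta}{\Delta-\delta^2-\delta}} .
\]
The right side increases from $0$ to $\infty$ on $(-t_*,t_*)$. The formula follows from $\P(V\le v)=(2/\pi)\arctan v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shrink}]
Now $\Delta_N=\eps_NE_0\to0$ and $\tau_N\to\sigma^2$ in probability. By \eqref{eq:F}, all feasible $\delta$ tend to zero uniformly. Since $\xi^2$ is nonconstant, there is $c>0$ with $\P(\xi^2>\sigma^2+2c)>2c$. W.h.p., for every feasible pair, at least a fraction $c$ of the observations then satisfy $u^2-\tau_N\ge c$.

Using $\phi(t)\ge t^2/2$ for $t\ge0$ in \eqref{eq:F}, we get $\Delta_N\ge c^3/(2\lambda)$. Thus $\lambda_N\ge c^3/(2\Delta_N)$. Theorem~\ref{thm:collapse} now gives $\|S(\theta_N-\hat\theta)\|^2=O_p(\eps_N^2+\eps_N^3L)$.
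\end{proof}

\section{Limitations}

The limit laws assume a fixed dimension, bounded covariates and independent symmetric noise. For general losses, we prove only the upper bound of Theorem~\ref{thm:collapse}. For tails outside our regularity classes, such as the lognormal, Corollary~\ref{cor:collapse} gives an upper bound but no limit law. The normalizations in Theorem~\ref{thm:weibull} are logarithmic, so the limits may be approached slowly. We have not run numerical experiments.

\end{document}
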